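# A SHORT PROOF OF COMBETTES' CONVERGENCE THEOREM FOR COMPOSITIONS OF AVERAGED OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of Combettes' 2004 theorem on relaxed, inexact iterations of compositions of averaged operators in Hilbert space. The hypotheses are unchanged: the compositions have a common fixed point, the errors weighted by the relaxation parameters are summable, and a condition on weak cluster points holds. The proof adds the tail of the error series to the distance to a common fixed point and squares the sum. At each iteration this quantity decreases by at least the weighted squared residuals. One inequality thus gives boundedness, convergence of the distances, and summability of the residuals, which earlier proofs obtain in successive passes.

**Keywords:** Averaged operator; Fejér monotonicity; Forward-backward method; Inexact iteration; Monotone inclusion.

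## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and let $m\ge1$ be an integer. Many proximal and splitting methods for monotone inclusions apply at iteration $n$ a composition of simple operators $T_{1,n},\dots,T_{m,n}\colon\mathcal H\to\mathcal H$, in order to

$$\text{Find } x\in G=\bigcap_{n\in\mathbb N}\operatorname{Fix}T_n,\quad\text{where } T_n=T_{1,n}\cdots T_{m,n}. \tag{1.1}$$

The factors typically belong to the following class.

**Definition 1.1** [3] *For $\alpha\in\,]0,1[$, $\mathcal A(\alpha)$ is the set of operators $(1-\alpha)\mathrm{Id}+\alpha R$ with $R\colon\mathcal H\to\mathcal H$ nonexpansive, i.e., $1$-Lipschitz. Its members are called $\alpha$-averaged.*

Combettes [8] unified these methods through the scheme below, in which each factor may be evaluated with an error. It is the recursion [8, (1.20)], written one factor at a time.

**Algorithm 1.2** Let $x_0\in\mathcal H$. At iteration $n\in\mathbb N$, the data are $\lambda_n\in\,]0,1]$ and, for $1\le i\le m$, $\alpha_{i,n}\in\,]0,1[$, $T_{i,n}\in\mathcal A(\alpha_{i,n})$, and $e_{i,n}\in\mathcal H$. Compute

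$$\begin{cases}p_{m,n}=x_n\\ p_{i-1,n}=T_{i,n}p_{i,n}+e_{i,n}\quad(i=m,\dots,1)\\ x_{n+1}=x_n+\lambda_n(p_{0,n}-x_n).\end{cases} \tag{1.2}$$

Suppose that $G\neq\varnothing$ and that $\varepsilon_n=\lambda_n\sum_{i=1}^m\|e_{i,n}\|$ is summable. Then certain series of squared residuals converge [8, Theorem 3.1]. The main result, [8, Theorem 3.2], states that $(x_n)_{n\in\mathbb N}$ converges weakly to a point in $G$, provided the convergence of these series forces its weak cluster points into $G$.

The analysis starts from two elementary facts. If $x\in G$, $z_n$ is the error-free update of $x_n$, and $\Delta_n$ is the weighted sum of squared residuals defined in (3.3), then

$$\|z_n-x\|^2+\Delta_n\le\|x_n-x\|^2\quad\text{and}\quad\|x_{n+1}-z_n\|\le\varepsilon_n. \tag{1.3}$$

The first concerns squared norms and the second concerns norms. In [8] they are reconciled in two passes. The first pass discards $\Delta_n$ and uses a lemma on almost decreasing sequences to bound the orbit. The second expands a square to obtain

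$$\|x_{n+1}-x\|^2\le\|x_n-x\|^2-\Delta_n+\nu\varepsilon_n, \tag{1.4}$$

where the constant $\nu$ comes from that bound. Results on quasi-Fejér sequences from [7] then complete the proof.

This pattern goes back at least to Rockafellar [17]. It persists in the extensions of Combettes and Yamada [10, Proposition 3.4 and Theorem 3.5] and of Combettes and Glaudin [9, Theorem 3.1 and Corollary 3.2], and also in the case $m=1$; see [12, Lemma 6] and [15, Proposition 2.7]. Another approach [6, Remark 14], [11] compares the orbit with the error-free orbits restarted at each $x_n$, but it takes the convergence of all of those as a hypothesis.

We show that neither the preliminary bound nor (1.4) is needed. Indeed, (1.3) implies directly that

$$\rho_{n+1}^2+\Delta_n\le\rho_n^2,\quad\text{where}\quad\rho_n=\|x_n-x\|+\sum_{k\ge n}\varepsilon_k. \tag{1.5}$$

This inequality has no error term, so the argument ends as it would for an exact iteration.

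The estimates (1.3) are those of [8], and the last step is Opial's argument [14]. Adding a tail to make a sequence decrease is a familiar way of proving lemmas such as [16, Lemma 2.2.2]. Bounds in terms of an initial distance plus the total perturbation are classical for evolution equations [5, Lemme A.5], and the square of such a sum appears for a different algorithm in [1, Theorem 3.2]. Our contribution is the observation that squaring *after* adding the tail preserves all of $\Delta_n$, which merges the two passes into one. We have not seen this used for Algorithm 1.2.

Section 2 proves the two classical facts that we need. Section 3 proves Theorems 3.1–3.3 of [8]. Sections 4 and 5 deduce the overrelaxed version of [10] and the forward-backward theorem of [8].

## 2 Preliminary results

### 2.1 Notation

The scalar product of $\mathcal H$ is $\langle\cdot\mid\cdot\rangle$. Weak and strong convergence are written $\rightharpoonup$ and $\to$, and weak cluster points are weak limits of subsequences. The fixed point set of $T$ is $\operatorname{Fix}T$, and $d_G$ is the distance to $G$. Expanding the squares shows that, for $u,v\in\mathcal H$ and $t\in\mathbb R$,

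$$\|u\|^2-\|(1-t)u+tv\|^2=t\big(\|u\|^2-\|v\|^2\big)+t(1-t)\|u-v\|^2. \tag{2.1}$$

### 2.2 Averaged operators

**Lemma 2.1** (see [8, Lemma 2.1]) *Let $T\in\mathcal A(\alpha)$ and $p,q\in\mathcal H$. Then*

$$\|p-q\|^2-\|Tp-Tq\|^2\ge\frac{1-\alpha}{\alpha}\|(\mathrm{Id}-T)p-(\mathrm{Id}-T)q\|^2. \tag{2.2}$$

*In particular, $T$ is nonexpansive.*

*Proof.* With $R$ as in Definition 1.1, apply (2.1) to $u=p-q$, $v=Rp-Rq$, and $t=\alpha$. We have $\|v\|\le\|u\|$ and $\alpha(u-v)=(\mathrm{Id}-T)p-(\mathrm{Id}-T)q$. $\square$

### 2.3 Weak convergence

**Lemma 2.2** ([14]; see [2] for its history) *Let $\varnothing\ne C\subset\mathcal H$. Suppose that $(\|x_n-x\|)_{n\in\mathbb N}$ converges for every $x\in C$ and that all weak cluster points of $(x_n)_{n\in\mathbb N}$ lie in $C$. Then $(x_n)_{n\in\mathbb N}$ converges weakly to a point in $C$.*

*Proof.* The sequence is bounded, so it suffices to show that any two weak cluster points $y$ and $y'$ coincide. The numbers $2\langle x_n\mid y-y'\rangle=\|x_n-y'\|^2-\|x_n-y\|^2+\|y\|^2-\|y'\|^2$ converge. Hence $\langle y\mid y-y'\rangle=\langle y'\mid y-y'\rangle$, i.e., $y=y'$. $\square$

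## 3 Convergence of Algorithm 1.2

Let $(x_n)_{n\in\mathbb N}$ be an orbit of Algorithm 1.2. For $0\le i\le m$, let $Q_{i,n}=T_{i+1,n}\cdots T_{m,n}$, so that $Q_{0,n}=T_n$ and $Q_{m,n}=\mathrm{Id}$. Set

$$\varepsilon_n=\lambda_n\sum_{i=1}^m\|e_{i,n}\|,\qquad\tau_n=\sum_{k\ge n}\varepsilon_k,\qquad\rho_n(x)=\|x_n-x\|+\tau_n. \tag{3.1}$$

The residuals studied in [8] are

$$r_{i,n}(x)=(\mathrm{Id}-T_{i,n})Q_{i,n}x_n-(\mathrm{Id}-T_{i,n})Q_{i,n}x\qquad(1\le i\le m) \tag{3.2}$$

and $T_nx_n-x_n$. We collect them in

$$\Delta_n(x)=\lambda_n\sum_{i=1}^m\frac{1-\alpha_{i,n}}{\alpha_{i,n}}\|r_{i,n}(x)\|^2+\lambda_n(1-\lambda_n)\|T_nx_n-x_n\|^2\ \ge0. \tag{3.3}$$

**Theorem 3.1** *Suppose that*

$$G\ne\varnothing\quad\text{and}\quad(\forall i\in\{1,\dots,m\})\ \sum_{n\in\mathbb N}\lambda_n\|e_{i,n}\|<+\infty, \tag{3.4}$$

*and let $x\in G$. Then $\rho_{n+1}(x)^2+\Delta_n(x)\le\rho_n(x)^2$ for every $n\in\mathbb N$. Consequently:*

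(i) *$\|x_{n+1}-x\|\le\|x_n-x\|+\varepsilon_n$ for every $n\in\mathbb N$. Thus the orbit is quasi-Fejér monotone with respect to $G$.*

(ii) *$(\|x_n-x\|)_{n\in\mathbb N}$ converges.*

(iii) *$\sum_{n\in\mathbb N}\Delta_n(x)\le(\|x_0-x\|+\tau_0)^2$.*

*Proof.* Fix $n$, and set $z_n=x_n+\lambda_n(T_nx_n-x_n)$ and $u_i=Q_{i,n}x_n-Q_{i,n}x$. Then $u_m=x_n-x$, $u_0=T_nx_n-x$, and $z_n-x=(1-\lambda_n)u_m+\lambda_nu_0$. By Lemma 2.1,

$$\|u_i\|^2-\|u_{i-1}\|^2\ge\frac{1-\alpha_{i,n}}{\alpha_{i,n}}\|r_{i,n}(x)\|^2\qquad(1\le i\le m).$$

Summing over $i$ and using (2.1), we get

$$\|x_n-x\|^2-\|z_n-x\|^2=\lambda_n\big(\|u_m\|^2-\|u_0\|^2\big)+\lambda_n(1-\lambda_n)\|u_m-u_0\|^2\ge\Delta_n(x)\ge0. \tag{3.5}$$

Since $T_{i,n}$ is nonexpansive, $\|p_{i-1,n}-Q_{i-1,n}x_n\|\le\|p_{i,n}-Q_{i,n}x_n\|+\|e_{i,n}\|$. Starting from $p_{m,n}=Q_{m,n}x_n$, this gives

$$\|x_{n+1}-z_n\|=\lambda_n\|p_{0,n}-T_nx_n\|\le\varepsilon_n. \tag{3.6}$$

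Hence $\rho_{n+1}(x)\le\|z_n-x\|+\tau_n$. Now $(a+\tau)^2-(b+\tau)^2\ge a^2-b^2$ whenever $a\ge b$ and $\tau\ge0$. Therefore, by (3.5),

$$\begin{aligned}\rho_n(x)^2-\rho_{n+1}(x)^2&\ge\big(\|x_n-x\|+\tau_n\big)^2-\big(\|z_n-x\|+\tau_n\big)^2\\&\ge\|x_n-x\|^2-\|z_n-x\|^2\\&\ge\Delta_n(x).\end{aligned} \tag{3.7}$$

In particular, $(\rho_n(x))_{n\in\mathbb N}$ decreases. This is (i), and it implies (ii) since $\tau_n\to0$. Summing (3.7) gives (iii). $\square$

All the terms in (3.3) are nonnegative, so (iii) contains the two summability assertions of [8, Theorem 3.1]:

$$\begin{cases}(\forall x\in G)\ \ \displaystyle\max_{1\le i\le m}\sum_{n\in\mathbb N}\lambda_n\frac{1-\alpha_{i,n}}{\alpha_{i,n}}\|r_{i,n}(x)\|^2<+\infty\\[2mm] \displaystyle\sum_{n\in\mathbb N}\lambda_n(1-\lambda_n)\|T_nx_n-x_n\|^2<+\infty.\end{cases} \tag{3.8}$$

We can now prove the main theorem. It is stated for one orbit; applying it to each orbit gives the formulation of [8, Theorem 3.2].

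**Theorem 3.2** *Suppose that (3.4) holds and that, for every subsequence $(x_{k_n})_{n\in\mathbb N}$ and every $y\in\mathcal H$,*

$$\big[\,\text{(3.8) holds and } x_{k_n}\rightharpoonup y\,\big]\quad\Rightarrow\quad y\in G. \tag{3.9}$$

*Then $(x_n)_{n\in\mathbb N}$ converges weakly to a point in $G$.*

*Proof.* By Theorem 3.1(iii), (3.8) holds, so every weak cluster point lies in $G$. Apply Theorem 3.1(ii) and Lemma 2.2. $\square$

The strong convergence criteria of [8, Theorem 3.3] also follow from (3.7). In case (b) we adapt Raĭk's argument for Fejér monotone sequences; see [4, Proposition 5.10].

**Theorem 3.3** *Suppose that (3.4) holds, together with one of the following.*

(a) *(3.8) implies $\varliminf d_G(x_n)=0$.*

(b) *$\operatorname{int}G\ne\varnothing$ and (3.9) holds.*

*Then $(x_n)_{n\in\mathbb N}$ converges strongly to a point in $G$.*

*Proof.* (a): Theorem 3.1 gives (3.8), hence $\varliminf d_G(x_n)=0$. For $k\ge n$ and $x\in G$, we have $\|x_k-x_n\|\le\rho_k(x)+\rho_n(x)\le2\rho_n(x)$. Thus $\sup_{k\ge n}\|x_k-x_n\|\le2(d_G(x_n)+\tau_n)$, and the orbit is a Cauchy sequence. Its limit $y$ satisfies $d_G(y)=0$. Since each $T_n$ is continuous, $G$ is closed and $y\in G$.

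(b): Let $G$ contain the closed ball with center $c$ and radius $\delta>0$. Given $n$, choose $h$ such that $\|h\|\le\delta$ and $\langle x_n-z_n\mid h\rangle=\delta\|x_n-z_n\|$. Expanding (3.5) at $x=c+h$ and then using (3.7) at $x=c$, we obtain

$$2\delta\|x_n-z_n\|\le\|x_n-c\|^2-\|z_n-c\|^2\le\rho_n(c)^2-\rho_{n+1}(c)^2.$$

Together with (3.6), this yields $\sum_{n\in\mathbb N}\|x_{n+1}-x_n\|\le\rho_0(c)^2/(2\delta)+\tau_0$. The orbit therefore converges strongly, and its limit lies in $G$ by Theorem 3.2. $\square$

**Remark 3.4 (Comparison)** The proof of Theorem 3.2 shares with [8] the estimates (3.5) and (3.6) and Opial's argument. The single step (3.7) replaces all of the following:

- the separate derivation of the quasi-Fejér inequality [8, (3.6)];
- the lemma on almost decreasing sequences [8, Lemma 2.7];
- the preliminary bound on the orbit [8, (3.9)];
- the expansion with the orbit-dependent constant $\nu$ [8, (3.10)];
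- the quasi-Fejér theory quoted in [8, Lemma 2.8], apart from Opial's argument.

**Remark 3.5 (Sharpness)** The shorter route loses nothing: the bound in Theorem 3.1(iii) is attained for any initial distance $a\ge0$ and total error $b\ge0$. Take $\mathcal H=\mathbb R$, $m=1$, $\lambda_n\equiv1$, $\alpha_{1,n}\equiv1/2$, $x_0=a$, $T_{1,0}=\mathrm{Id}$, and $e_{1,0}=b$. For $n\ge1$, take $T_{1,n}=0$ and $e_{1,n}=0$. Then $G=\{0\}$ and $\sum_{n\in\mathbb N}\Delta_n(0)=\Delta_1(0)=(a+b)^2$.

## 4 Overrelaxation

Combettes and Yamada [10] allow $\lambda_n>1$. Their proof first computes an averagedness constant for $T_n$. With (3.7), one application of the Cauchy-Schwarz inequality is enough. Set

$$\sigma_n=\sum_{i=1}^m\frac{\alpha_{i,n}}{1-\alpha_{i,n}}\quad\text{and}\quad s_n(x)=\sum_{i=1}^m\frac{1-\alpha_{i,n}}{\alpha_{i,n}}\|r_{i,n}(x)\|^2. \tag{4.1}$$

**Corollary 4.1** *Let $\eta\in\,]0,1]$. In Algorithm 1.2, replace the condition on $\lambda_n$ by $0<\lambda_n\le1+(1-\eta)/\sigma_n$, and suppose that (3.4) holds. Then, for every $x\in G$,*

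$$\eta\sum_{n\in\mathbb N}\lambda_ns_n(x)\le\rho_0(x)^2\quad\text{and}\quad\sum_{n\in\mathbb N}\lambda_n\Big(1+\frac1{\sigma_n}-\lambda_n\Big)\|T_nx_n-x_n\|^2\le\rho_0(x)^2. \tag{4.2}$$

*If all its weak cluster points lie in $G$, the orbit converges weakly to a point in $G$, and strongly if in addition $\operatorname{int}G\neq\varnothing$. It also converges strongly to a point in $G$ if $\varliminf d_G(x_n)=0$.*

*Proof.* In the notation of the proof of Theorem 3.1, $r_{i,n}(x)=u_i-u_{i-1}$. Hence $x_n-T_nx_n=\sum_{i=1}^mr_{i,n}(x)$, and Cauchy-Schwarz gives $\|T_nx_n-x_n\|^2\le\sigma_ns_n(x)$. Since $(\lambda_n-1)\sigma_n\le1-\eta$, the expression in (3.3) satisfies

$$\Delta_n(x)\ge\eta\lambda_ns_n(x)\ge0\quad\text{and}\quad\Delta_n(x)\ge\lambda_n\Big(1+\frac1{\sigma_n}-\lambda_n\Big)\|T_nx_n-x_n\|^2.$$

The proof of Theorem 3.1 used $\lambda_n\le1$ only through $\Delta_n(x)\ge0$. It therefore remains valid, and (4.2) follows. The convergence statements follow from Lemma 2.2 and the arguments proving Theorem 3.3. $\square$

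With $\phi_n=\sigma_n/(1+\sigma_n)$, the above range is $\lambda_n\le\eta+(1-\eta)/\phi_n$, as in [9, Theorem 3.1(ix)]. It contains the range $\lambda_n\le(1-\eta)(1+\eta\phi_n)/\phi_n$ of [10, Theorem 3.5], which is thus recovered.

## 5 Forward-backward splitting

For completeness, we deduce the principal application, [8, Corollary 6.5], along the lines of the original. The one outside result needed is Minty's theorem [13]: if $A\colon\mathcal H\to2^{\mathcal H}$ is maximal monotone and $\gamma>0$, then $J_{\gamma A}=(\mathrm{Id}+\gamma A)^{-1}$ is single-valued, is defined on all of $\mathcal H$, and belongs to $\mathcal A(\frac12)$.

**Corollary 5.1** *Let $A\colon\mathcal H\to2^{\mathcal H}$ be maximal monotone, and let $B\colon\mathcal H\to\mathcal H$ and $\beta>0$ satisfy $\beta B\in\mathcal A(\frac12)$. Suppose the following.*

(i) *$A+B$ has a zero.*

(ii) *$\lambda_n\in\,]0,1]$ and $\gamma_n\in\,]0,2\beta[$, with $\varliminf\lambda_n>0$ and $0<\varliminf\gamma_n\le\varlimsup\gamma_n<2\beta$.*

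(iii) *$a_n,b_n\in\mathcal H$, with $\sum_{n\in\mathbb N}(\|a_n\|+\|b_n\|)<+\infty$.*

*Then, for every $x_0\in\mathcal H$, the iterates*

$$x_{n+1}=x_n+\lambda_n\Big(J_{\gamma_nA}\big(x_n-\gamma_n(Bx_n+b_n)\big)+a_n-x_n\Big) \tag{5.1}$$

*converge weakly to a zero of $A+B$.*

*Proof.* The operator $R=2\beta B-\mathrm{Id}$ is nonexpansive. Expanding $\|Rp-Rq\|^2\le\|p-q\|^2$ gives

$$(\forall p,q\in\mathcal H)\quad\beta\|Bp-Bq\|^2\le\langle p-q\mid Bp-Bq\rangle. \tag{5.2}$$

Set $T_{1,n}=J_{\gamma_nA}$, $\alpha_{1,n}=1/2$, $\alpha_{2,n}=\gamma_n/(2\beta)$, and

$$T_{2,n}=\mathrm{Id}-\gamma_nB=(1-\alpha_{2,n})\mathrm{Id}+\alpha_{2,n}(-R).$$

Then (5.1) is Algorithm 1.2 with $m=2$, $e_{1,n}=a_n$, and $e_{2,n}=-\gamma_nb_n$. Moreover, $T_nx=x$ if and only if $-Bx\in Ax$. Hence $G$ is the set of zeros of $A+B$, and (3.4) holds.

Fix $x\in G$ and put $y_n=T_nx_n$. By (3.8) and (ii), $r_{1,n}(x)\to0$ and $r_{2,n}(x)=\gamma_n(Bx_n-Bx)\to0$. Therefore $Bx_n\to Bx$ and $x_n-y_n=r_{1,n}(x)+r_{2,n}(x)\to0$. It follows that

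$$Ay_n\ni w_n=\frac{x_n-y_n}{\gamma_n}-Bx_n\to-Bx.$$

Now suppose that $x_{k_n}\rightharpoonup y$. Passing to the limit in (5.2) with $p=x_{k_n}$ and $q=y$ shows that $By=Bx$. For every $(p,w)$ in the graph of $A$, monotonicity then gives

$$0\le\langle y_{k_n}-p\mid w_{k_n}-w\rangle\to\langle y-p\mid-By-w\rangle.$$

By maximality, $-By\in Ay$. Thus (3.9) holds and Theorem 3.2 applies. $\square$
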